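# The Price of Confidence in Best-of-Both-Worlds Learning with General Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with a weakly observable feedback graph has regret of order $\log T/\Delta^2$ in stochastic environments and $T^{2/3}$ in adversarial ones. The first algorithm designed for both, due to Kong, Zhou and Li (2022), came with a high-probability stochastic bound whose logarithm is raised to the power $3/2$. Later work removed this exponent from the expected regret. We ask whether it can be removed from the high-probability regret, and show that it cannot.

Suppose the adversarial regret must be at most $BT^{2/3}$ with probability $1-\beta$, at every horizon $T$. We prove that on every weakly observable graph the optimal stochastic regret at confidence $1-\delta$ is
$$\Theta\!\left(\frac{\log(1/\beta)\log T+\log(1/\delta)+(\log(1/\delta)/B)^{3/2}}{\Delta^2}\right).$$
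If the adversarial bound is required only in expectation, the factor $\log(1/\beta)$ disappears. Our algorithm also recovers the best known expected bounds in both environments. Finally, we classify all observable graphs by the power of $\log(1/\delta)$ that minimax optimality forces. It is $1$, $3/2$ or $2$.

## 1 Introduction

In online learning with graph feedback, a learner repeatedly pulls one of $K$ arms, collects its reward, and sees the rewards of its out-neighbors in a directed graph (Mannor and Shamir, 2011). When self-loops are missing, it may have to pull bad arms in order to compare good ones. The minimax regret is then of order $T^{2/3}$ (Alon et al., 2015). With stochastic rewards and gap $\Delta$, the regret is of order $\log T/\Delta^2$ (Wu et al., 2015).

Kong, Zhou and Li (2022) proposed the first best-of-both-worlds (BoBW) algorithm for such graphs. It explores a dominating set at a rate proportional to $t^{-1/3}$, and its stated stochastic bound scales as $(\log(T/\delta)/\Delta^2)^{3/2}$ with probability $1-\delta$. The authors suggested, without a lower bound, that the excess over $\log T/\Delta^2$ is the price of minimax optimality. Dann et al. (2023) and Tsuchiya and Ito (2024) then combined $O(T^{2/3})$ adversarial regret with $O(\log T/\Delta^2)$ stochastic regret, which makes the exponent $3/2$ look like an artifact.

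Those later bounds, however, hold only in expectation. So the original claim leaves a question open: **how small can the stochastic regret of a minimax-optimal learner be with probability $1-\delta$?**

We answer it with matching upper and lower bounds (Table 1). The exponent $3/2$ is real, but it belongs on $\log(1/\delta)$ alone. The same theorems give the exact cost of making the adversarial guarantee hold with high probability, a direction that Kong et al. left open.

| | Stochastic regret | Adversarial regret |
|---|---|---|
| Kong et al. (2022), as stated | $\lvert D\rvert^2\log^{3/2}(T/\delta)/\Delta^3$, w.p. $1-\delta$ | $\lvert D\rvert^{1/3}K^{2/3}T^{2/3}\sqrt{\log(T/\delta)}$ |
| Tsuchiya and Ito (2024); Dann et al. (2023) with $\lvert D\rvert$ for $d$ | $d\log K\log T/\Delta^2$, in expectation | $(d\log K)^{1/3}T^{2/3}$, in expectation |
| Theorem 5.1 | $\big(d\log\frac K\beta\log T+dL+(dL/B)^{3/2}\big)/\Delta^2$, w.p. $1-\delta$ | $BT^{2/3}$, in expectation and w.p. $1-\beta$ |
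| Theorem 5.2 (lower bound) | $\big(m\log\frac1\beta\log T+mL+(mL/B)^{3/2}\big)/\Delta^2$ | assuming $BT^{2/3}$ w.p. $1-\beta$ |

*Table 1. Universal constants are omitted. Here $L=\ln(1/\delta)$, $D$ is a dominating set, $d\le|D|$ is the fractional domination number, and $m$ is defined in Section 5. Theorem 5.1 allows any $B\gtrsim(d\log(K/\beta))^{1/3}$.*

## 2 Related Work

Bubeck and Slivkins (2012) introduced BoBW bandits, along with the idea of re-sampling discarded arms at rate $1/t$. Auer and Chiang (2016) showed that negative regret can pay for late detection of an adversary. They also introduced tests that become shorter and denser after a suspicious outcome. Our monitor builds on both ideas. Their algorithm is for ordinary bandits with a known horizon, and its adversarial bound grows with $\log(T/\delta)$. They further proved that high-probability robustness forces $\log^2T$ stochastic regret, which Lee et al. (2021) extended to linear bandits. Our $\log(1/\beta)\log T$ lower bound adapts that argument.

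For weakly observable graphs, expected BoBW bounds are due to Ito et al. (2022), Dann et al. (2023), and Tsuchiya and Ito (2024). These also cover corrupted environments, which we do not treat. Lee and Yoo (2026) give a fast perturbed-leader algorithm. Luo et al. (2023) prove high-probability bounds for the adversarial setting alone.

Regret tails have been studied in ordinary stochastic bandits. Fan and Glynn (2021) show that algorithms optimized for expected regret have heavy tails. Simchi-Levi et al. (2023) characterize trade-offs between expected regret and tail decay, and our $(L/B)^{3/2}$ lower bound uses the same kind of change of measure. We know of no earlier tight confidence dependence for BoBW learning with general graphs.

## 3 Setting

Let $G=(V,E)$ be a known directed graph on $K\ge2$ arms. In round $t$ the learner pulls $I_t$, collects $r_t(I_t)$, and observes $r_t(j)\in[0,1]$ for $j\in N^{\rm out}(I_t)$.

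We assume $G$ is *observable*, meaning that every $N^{\rm in}(i)$ is nonempty. It is *strongly observable* if every arm has a self-loop or is observed by all other arms, and *weakly observable* otherwise. The fractional domination number $d$ is the least number for which some distribution $u$ on $V$ has $u(N^{\rm in}(i))\ge1/d$ for all $i$. Fix such a $u$.

In the stochastic setting the vectors $r_t$ are i.i.d. with mean $\mu$, the best arm $i^*$ is unique, and $\Delta=\min_{i\ne i^*}(\mu_{i^*}-\mu_i)$. In the adversarial setting the sequence $(r_t)$ is arbitrary but fixed in advance. Write $\mu_t=\mu$ in the first case and $\mu_t=r_t$ in the second. In both,
$$Reg(T)=\max_{i\in V}\sum_{t=1}^T\big(\mu_t(i)-\mu_t(I_t)\big).$$

Algorithms may know the confidence parameters $\delta,\beta\in(0,1/2]$, but not the horizon. An algorithm is

- **$B$-robust** if $\mathbb E\,Reg(T)\le BT^{2/3}$ for every $T$ and every reward sequence;
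- **$(B,\beta)$-robust** if $\mathbb P(Reg(T)>BT^{2/3})\le\beta$ for every $T$ and every reward sequence.

Throughout, $L=\ln(1/\delta)$ and $\lambda=20+2\ln(K/\beta)$. The notation $O(\cdot)$ hides universal constants unless we say otherwise.

## 4 Algorithm

All estimates come from probes. To *probe at rate $\gamma$* in a round, the learner does the following. With probability $\gamma$ it pulls $I_t\sim u$ and sets
$$\hat r_t(i)=\frac{r_t(i)\,\mathbf 1\{i\in N^{\rm out}(I_t)\}}{\gamma\,u(N^{\rm in}(i))}.$$
Otherwise it pulls a default arm and sets $\hat r_t=0$. Thus $0\le\hat r_t(i)\le d/\gamma$, and $\hat r_t$ has conditional mean $\mu_t$.

A parameter $\omega\in[\lambda,\lambda+L]$ sets the exploration budget. For $k,v\ge1$ define
$$N=\lceil d\omega\rceil,\qquad n_k=N8^k,\qquad\gamma_k=2^{-k},$$
$$\Lambda_k=\lambda+L+2\ln k,\qquad\varepsilon_k=2^{1-k}\sqrt{\Lambda_k/\omega},\qquad\lambda_v=\lambda+2\ln v.$$

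**Algorithm 1.** Set $v=0$. For $k=1,2,\dots$:

1. *(Block $k$.)* For $n_k$ rounds, probe at rate $\gamma_k$. Draw the default arm from $q_t(i)\propto\exp\big(\frac{\gamma_k^2}{d}\sum_s\hat r_s(i)\big)$, where the sum is over earlier rounds of this block.
2. Let $\tilde H(i)$ be the average of $\hat r_t(i)$ over the block.
3. If $\varepsilon_k\le1/100$ and some arm $a$ has $\tilde H(a)-\tilde H(i)\ge15\varepsilon_k$ for all $i\ne a$, increase $v$ by one and call Monitor$(a,k,v)$.

**Algorithm 2: Monitor$(a,k,v)$.** Set $\varepsilon=\varepsilon_k$, epoch $h=0$, level $j=0$ and total weight $W=0$. Repeat:

1. Add $4^j$, the *weight* of the next test, to $W$. If $W>2(h+1)+20\Lambda_k/\lambda_v$, return.
2. Set $p_j=4d\lambda_v4^j/\varepsilon^2$ and $\ell=\ell_{h,j}=\lceil2^{h-j}n_k+p_j\rceil$.
3. *(Test.)* For up to $\ell$ rounds, probe at rate $p_j/\ell$ with default arm $a$. For $i\neq a$, track the sum $S(i)$ of $\hat r_t(i)-\hat r_t(a)+13\varepsilon$ over this test. The test *fails*, and ends at once, if some $S(i)$ exceeds $2\varepsilon\ell$. Otherwise it *passes*.
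4. After a failure, increase $j$ by one. After a pass, decrease $j$ by one if $j\ge1$, and otherwise increase $h$ by one.

Each block is essentially the Exp3.G algorithm of Alon et al. (2015), with exploration of order $t^{-1/3}$ as in Kong et al. For a given $\omega$, a smaller $\delta$ does not increase this exploration. It only postpones the moment at which a leader is trusted.

The monitor exploits the leader while checking that it stays ahead. A level-0 test is cheap, since its confidence does not depend on $\delta$. Each failure triggers a test with four times as many probes. The monitor gives up only when its cumulative budget is spent. This rule lets us pay for $\delta$ once, instead of once in each of the $\log T$ epochs.

## 5 Theoretical Guarantees and Discussions

**Theorem 5.1 (Upper bound).** *There is a universal constant $C_0$ such that the following holds for every observable graph and every $B\ge C_0(d\lambda)^{1/3}$. Algorithm 1 with $\omega=\min\{B^3/(C_0^3d),\,\lambda+L\}$ is both $B$-robust and $(B,\beta)$-robust. In the stochastic setting, with probability at least $1-\delta$, simultaneously for all $T\ge2$,*
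$$Reg(T)=O\!\left(\frac{d\lambda\ln T+dL+(dL/B)^{3/2}}{\Delta^2}\right).$$
*Moreover, $\mathbb E\,Reg(T)=O\big(d(\lambda\ln T+L)/\Delta^2\big)$.*

For the lower bound, call $(U,o)$ a *hidden pair* if $\emptyset\ne U\subset V$, $o\in V\setminus U$, and no arm of $U\cup\{o\}$ has an out-neighbor in $U$. Let $m$ be the largest value of $|U|/\max_j|N^{\rm out}(j)\cap U|$ over hidden pairs. Every weakly observable graph has a hidden pair with $|U|=1$, so $m\ge1$.

**Theorem 5.2 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $G$ be weakly observable, $B\ge1$, $\Delta\le1/4$, $\delta,\beta\le1/500$, and $T\ge(CBmL\ln(1/\beta)/\Delta)^C$. Suppose a $(B,\beta)$-robust algorithm has $\mathbb P(Reg(T)>Q)\le\delta$ on every stochastic instance with gap $\Delta$. Then*
$$Q\ge c\,\frac{m\ln(1/\beta)\ln T+mL+(mL/B)^{3/2}}{\Delta^2}.$$
*The same holds for $B$-robust algorithms, with $\ln(1/\beta)$ replaced by $1$.*

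The last theorem covers all observable graphs. Let $\sigma$ be the minimax exponent: $1/2$ for strongly observable graphs and $2/3$ for weakly observable ones. The *confidence exponent* of $G$ is the infimum of the $\kappa>0$ for which there exist a constant $B$ and algorithms $(\mathcal A_\delta)_{\delta\le1/2}$ such that:

- every $\mathcal A_\delta$ has $\mathbb E\,Reg(T)\le BT^\sigma$ for all $T$ and all reward sequences;
- every stochastic instance has a constant $C$ with $\mathbb P\big(Reg(T)>C(\ln T+L^\kappa)\big)\le\delta$ under $\mathcal A_\delta$, for all $\delta$ and all $T\ge2$.

**Theorem 5.3 (Classification).** *The confidence exponent is $1$ if $E=V\times V$, is $2$ for every other strongly observable graph, and is $3/2$ for every weakly observable graph. In each case the infimum is attained.*

### 5.1 Discussions

**Tightness.** On each fixed weakly observable graph, Theorems 5.1 and 5.2 match in $T,\Delta,\delta,\beta$ and $B$ throughout their common range. The bar graph of Kong et al., a perfect matching on $K\ge4$ arms, has $d=K$ and $m\ge K/2-1$. There the bounds match up to universal constants when $\beta\le1/K$. On every weakly observable graph without self-loops, $m=\Omega(d/\ln K)$ (Section 7.1), so the dependence on the graph is tight up to powers of $\ln K$.

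**The exponent $3/2$.** Fix a weakly observable graph and take $\delta=1/T$. The optimal stochastic regret then depends on the adversarial requirement as follows.

| Adversarial requirement at every horizon $t$ | Optimal stochastic regret w.p. $1-1/T$ |
|---|---|
| $O(t^{2/3})$ in expectation | $\Theta(\log^{3/2}T/\Delta^2)$ |
| $O(t^{2/3}\log^{1/3}T)$ in expectation | $\Theta(\log T/\Delta^2)$ |
| $O(t^{2/3}\log^{1/3}T)$ w.p. $1-1/T$ | $\Theta(\log^2T/\Delta^2)$ |

So the extra $\sqrt{\log T}$ of Kong et al. is exactly the price of the minimax order, while their extra $1/\Delta$ is avoidable. A minimax-optimal learner can afford about $t^{2/3}$ probes by time $t$. Until $t\approx(L/\Delta^2)^{3/2}$ it therefore favors the wrong arm with probability above $\delta$, at a cost of $\Delta$ per round.

**Earlier algorithms.** With constant $\delta$ and $\beta$, Theorem 5.1 recovers the expected bounds in Table 1. Its tail bound cannot be obtained by reanalyzing the algorithms behind those bounds. Consider any algorithm that ignores $\delta$ and has $O(\log T)$ expected stochastic regret. By Markov's inequality and Lemma 7.2, on some instance it has linear regret with probability $T^{-O(1)}$.

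We also do not rely on the theorem of Kong et al. Their Lemma 6.3 needs the confidence radius of a deleted arm to stay below its gap. But their re-sampling probability decays like $t^{-4/3}$, and the radius they define tends to infinity. The last row above shows, in addition, that no algorithm can pair their stochastic bound with a high-probability version of their adversarial bound at $\delta=1/T$.

## 6 Proof of Theorem 5.1

*Stage $k$* consists of block $k$ and the call to the monitor that follows it, if any. Statements about a stage or a call are conditional on the history at its start. By definition,
$$\tfrac12N4^k\le\frac{4d\Lambda_k}{\varepsilon_k^2}=d\omega4^k\le N4^k=\gamma_kn_k.\tag{1}$$
Since $v\le k$, we always have $\lambda_v\le\Lambda_k$.

Call block $k$ *accurate* if every $\tilde H(i)$ is within $\varepsilon_k$ of the block average of $\mu_t(i)$. If $\varepsilon_k\le1$, then (1) and Lemma 6.6(a) with $b=d/\gamma_k$ give
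$$\mathbb P(\text{block }k\text{ is not accurate})\le2Ke^{-\Lambda_k}.\tag{2}$$

For a horizon $T$, let $R_k$ be the regret on the part of block $k$ up to $T$, against the best arm on that part. Let $\Gamma_k$ be the sum of the probe rates over the monitor rounds of stage $k$ up to $T$.

**Lemma 6.1.** *We have $\mathbb ER_k\le3N4^k$. For each $x>0$, with probability at least $1-4Ke^{-x}$, we have $R_k\le N4^k(3+8\sqrt{x/\omega})$ for all $T$.*

*Proof.* Write $\gamma=\gamma_k$ and $\eta=\gamma^2/d$, so that $\eta\hat r_t(i)\le\gamma\le1$. The usual exponential-weights argument, using $e^y\le1+y+y^2$ for $|y|\le 1$, gives for every arm $i$ and every prefix of the block
$$\sum_t\hat r_t(i)\le\frac{\ln K}{\eta}+(1+\gamma)\sum_t\langle q_t,\hat r_t\rangle.$$
Here $\ln K/\eta\le N4^k$. The conditional mean of $\mu_t(I_t)$ is at least $\langle q_t,\mu_t\rangle-\gamma$. Taking expectations gives $\mathbb ER_k\le N4^k+2\gamma n_k=3N4^k$.

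Now put $\varepsilon=2^{1-k}\sqrt{x/\omega}$. The second claim reads $R_k\le3N4^k+4\varepsilon n_k$, which is trivial if $\varepsilon>1$. Otherwise apply Lemma 6.6(a), with $b=d/\gamma$, to the $K+2$ sequences $\hat r_t(i)$, $\langle q_t,\hat r_t\rangle$ and $\mu_t(I_t)$. With probability at least $1-2(K+2)e^{-x}\ge1-4Ke^{-x}$, all their centered prefix sums are within $\varepsilon n_k$ of zero. These deviations add at most $(3+\gamma)\varepsilon n_k$ to the bound. ∎

**Lemma 6.2.** *Every call of the monitor satisfies the following, in any environment.*

*(a) At each check in Line 1, $W\le5F+h+1$, where $F$ is the total weight of the failed tests so far.*

*(b) If the call starts by round $T$, then*
$$\Gamma_k\le\frac{d}{\varepsilon_k^2}\Big(8\lambda_v\log_2\frac{2T}{n_k}+80\Lambda_k\Big)\le22N4^k\log_2\frac{2T}{n_k}.$$

*(c) For every $i\ne a$, the sum of $\hat r_t(i)-\hat r_t(a)$ over the first $s$ rounds of the call is at most $7\varepsilon n_k-4\varepsilon s$.*

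*Proof.* Match each passed test of level $j\ge1$ with the latest earlier failed test of level $j-1$, as one matches parentheses. Matched tests lie in the same epoch. When the current level is $J$, there is exactly one unmatched failure at each of the levels $0,\dots,J-1$, all in the current epoch.

(a) Failed tests weigh $F$. Each passed or upcoming test of level $j\ge1$ corresponds to its own failure of level $j-1$, so these tests weigh at most $4F$. At most $h+1$ passed or upcoming tests have level $0$.

(b) Consider a test that is started in epoch $h$. By Line 1 and (1), the values $p_j$ of all tests up to and including it satisfy
$$\sum p_j\le\frac d{\varepsilon^2}\big(8\lambda_v(h+1)+80\Lambda_k\big)\le22(h+1)N4^k\le\tfrac162^hn_k.\tag{3}$$
The last step uses $h+1\le2^h$, $N4^k\le2^{-k}n_k$ and $2^{-k}\le\varepsilon/2\le1/200$. The block and the $h$ completed epochs took at least $2^hn_k$ rounds. So $2^h\le T/n_k$ if the test starts by round $T$, and (b) follows.

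(c) We show that the sum $\Phi$ of $\hat r_t(i)-\hat r_t(a)+4\varepsilon$ never exceeds $7\varepsilon n_k$.

In a test of nominal length $\ell$, one round increases $S(i)$ by at most $d\ell/p_j+13\varepsilon$. This is at most $\varepsilon\ell$, because $\ell\ge p_j\ge80d/\varepsilon^2$. Hence any test, or any prefix of one, adds at most $3\varepsilon\ell$ to $\Phi$. A passed test adds at most $2\varepsilon\ell-9\varepsilon\ell=-7\varepsilon\ell$.

Since $\ell_{h,j+1}\ge\ell_{h,j}/2$, each matched pair adds at most $0$. The $h$ passed tests of level $0$ add at most $-7\varepsilon n_k(2^h-1)$. What remains is the current test and the unmatched failures, which have distinct levels. By (3), their nominal lengths sum to at most $2\cdot2^hn_k+2\sum p_j\le\frac732^hn_k$. They therefore add at most $7\varepsilon2^hn_k$. The total is at most $7\varepsilon n_k$. ∎

**Lemma 6.3.** *Fix $T$ and an arm $i$. The expected sum of $\mu_t(i)-\mu_t(I_t)$ over the rounds of stage $k$ up to $T$ is at most*
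$$\mathbb ER_k+\mathbb E\Gamma_k+Ke^{-\Lambda_k}2^{-k}n_k.$$
*For Algorithm 1 this is at most $4N4^k+\mathbb E\Gamma_k$.*

*Proof.* If no call starts by round $T$, the sum is at most $R_k$. Otherwise it is at most $R_k$, plus the number of probes in the call, plus
$$Z=\sum_{t\le T\text{ in stage }k}\big(\mu_t(i)-\mu_t(a)\big).$$
The number of probes has mean $\mathbb E\Gamma_k$, and $Z=0$ if $a=i$.

Suppose $a\ne i$. Let $Y=\max_j|\sum_t(\hat r_t(j)-\mu_t(j))|$, summing over the block. By Line 3 of Algorithm 1, the block contributes at most $2Y-15\varepsilon_kn_k$ to $Z$. Given the block, optional stopping and Lemma 6.2(c) show that the call contributes at most $7\varepsilon_kn_k$ in expectation. So the expected contribution of $Z$ is at most $2\mathbb E(Y-\varepsilon_kn_k)^+$.

By (1), $b=d/\gamma_k$ is at most $\varepsilon_k^2n_k/(4\Lambda_k)$. Lemma 6.6(a) then gives
$$2\mathbb E(Y-\varepsilon_kn_k)^+\le2Ke^{-\Lambda_k}\frac{\varepsilon_kn_k}{\Lambda_k}\le Ke^{-\Lambda_k}2^{-k}n_k.$$
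The last claim follows from Lemma 6.1. ∎

### 6.1 Regret Analysis in the Stochastic Setting

**Lemma 6.4.** *A call that follows an accurate block has $a=i^*$, and it returns with probability at most $e^{-\Lambda_k}$.*

*Proof.* Accuracy gives $\mu_a-\mu_i\ge13\varepsilon$ for all $i\ne a$, so $a=i^*$. A test can now fail only if a centered prefix sum of some $\hat r_t(i)$ exceeds $\varepsilon\ell$ in absolute value. By Lemma 6.6(a) with $b=d\ell/p_j$, a test of weight $w$ fails with conditional probability at most $2Ke^{-\lambda_vw}$. Therefore
$$\mathbb E\exp\Big(\lambda_vw\big(\tfrac12\mathbf 1\{\text{fail}\}-\tfrac1{20}\big)\Big)\le e^{-\lambda_vw/20}\big(1+2Ke^{-\lambda_vw/2}\big)\le\frac2e<1.$$
The product of these factors over completed tests is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda_k}$, every check satisfies $F/2-W/20<\Lambda_k/\lambda_v$. Lemma 6.2(a) then gives $W<W/2+10\Lambda_k/\lambda_v+h+1$, so Line 1 never returns. ∎

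Call stage $k$ *bad* if $\varepsilon_k\le1/100$ and either its block is inaccurate or it contains a call that returns. By (2) and Lemma 6.4,
$$\mathbb P(\text{stage }k\text{ is bad})\le(2K+1)e^{-\Lambda_k}\le\frac{\delta}{100k^2}.\tag{4}$$

Let $k^*$ be the first $k$ with $\varepsilon_k\le\Delta/100$. We have $\varepsilon_1\ge1$ and $\varepsilon_k^2/\varepsilon_{k+1}^2\in[3,4]$. Hence $\varepsilon_{k^*}>\Delta/200$ and $\sum_{k\le k^*}\varepsilon_k^{-2}=O(\Delta^{-2})$. An accurate block with $k\ge k^*$ triggers a call, so such a stage ends only if it is bad. Finally, every stage started by round $T$ has
$$\omega\le\Lambda_k\le\bar\Lambda:=\lambda+L+2\ln(1+\log_8T).$$

**Bound with high probability.** With probability at least $1-\delta$, the following all hold.

- No stage is bad.
- Lemma 6.1 holds with $x=\Lambda_k$ for every $k$.
- For every $T$, the monitor makes at most $2\sum_k\Gamma_k+\ln(2/\delta)$ probes (Lemma 6.6(b)).

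On this event there is exactly one call. It occurs in a stage $k\le k^*$, has $v=1$ and $a=i^*$, and never returns. By (1), the blocks cost
$$\sum_kR_k\le\sum_{k\le k^*}\frac{88\,d\,\bar\Lambda^{3/2}}{\sqrt\omega\,\varepsilon_k^2}=O\!\left(\frac{d\bar\Lambda^{3/2}}{\sqrt\omega\,\Delta^2}\right).$$
By Lemma 6.2(b), the call costs $O(d(\lambda\ln T+\bar\Lambda)/\Delta^2)$. Since $\lambda\le\omega\le\bar\Lambda$,
$$\bar\Lambda\le\bar\Lambda^{3/2}/\sqrt\omega=O\big(\lambda\ln T+L^{3/2}/\sqrt\omega\big).$$
Our choice of $\omega$ gives $dL^{3/2}/\sqrt\omega=O(dL+(dL/B)^{3/2})$, which proves the bound.

**Bound in expectation.** Let $v_k$ be one plus the number of bad stages before $k$. A call in stage $k$ has $v\le v_k$, and so $\lambda_v\le\lambda v_k$. Lemma 6.3 with $i=i^*$, Lemma 6.2(b) and (1) give
$$\mathbb E\,Reg(T)=O\big(d(\lambda\ln T+\bar\Lambda)\big)\sum_k\varepsilon_k^{-2}\,\mathbb E\big[v_k\mathbf 1\{\text{stage }k\text{ is reached}\}\big].$$
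By (4), the expectation is at most $2$ for $k\le k^*$. For $k=k^*+j$ it is at most $(2+j)100^{-j}$, while $\varepsilon_k^{-2}\le4^j\varepsilon_{k^*}^{-2}$. The sum is therefore $O(\Delta^{-2})$. Since $\bar\Lambda=O(\lambda\ln T+L)$, the bound follows.

### 6.2 Regret Analysis in the Adversarial Setting

We show that the regret is $O(N^{1/3}T^{2/3})$, both in expectation and with probability $1-\beta$. This suffices, because $N\le2d\omega\le2B^3/C_0^3$ and $C_0$ can be taken large.

The claim is trivial for $T<N$. Otherwise, every stage started by round $T$ has $k\le\bar k:=1+\lfloor\log_8(T/N)\rfloor$. Summing Lemma 6.2(b) over the stages gives, deterministically,
$$\sum_{k\le\bar k}(N4^k+\Gamma_k)=O(N4^{\bar k})=O(N^{1/3}T^{2/3}).\tag{5}$$
Together with Lemma 6.3, this proves the bound in expectation.

For the high-probability bound we must avoid a union bound over epochs. The next lemma does so by looking only at the first time the leader is overtaken.

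**Lemma 6.5.** *Consider a call that follows an accurate block. With probability at least $1-4e^{-\lambda_v}$, at every round of the call, $a$ has the largest total reward since the start of the stage.*

*Proof.* Let $s$ be the least number such that some arm $i$ beats $a$ over the block and the next $s$ rounds. If there is none, we are done. The rewards are fixed in advance, so $s$ and $i$ are determined when the call starts. It suffices to bound the probability that the call lasts at least $s$ rounds.

Suppose it does. By accuracy, $a$ leads $i$ by at least $13\varepsilon n_k$ after the block. So $\sum(\mu_t(i)-\mu_t(a))>13\varepsilon n_k$ over the next $s$ rounds. By Lemma 6.2(c), the corresponding estimated sum is at most $7\varepsilon n_k-4\varepsilon s$. Put $n=2(n_k+s)$. The two sums differ by at least $2\varepsilon n$, so the estimate for $i$ or for $a$ errs by at least $\varepsilon n$.

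A test started in these $s$ rounds has $2^hn_k\le n_k+s$. By (3), it has $\ell\le2\cdot2^hn_k\le n$. All estimates in these rounds are therefore at most $b=\varepsilon^2n/(4\lambda_v)$. Apply Lemma 6.6(a) to the two arms, setting the variables to zero after round $s$ or after the call returns. The probability is at most $4e^{-\lambda_v}$. ∎

Now intersect the following events.

- Every block with $\varepsilon_k\le1/100$ is accurate.
- The conclusion of Lemma 6.5 holds for every call.
- Lemma 6.1 holds with $x=\lambda+\bar k-k$ for every $k\le\bar k$.
- The monitor makes at most $2\sum_k\Gamma_k+\lambda$ probes by round $T$.

The total failure probability is at most $(4K+8+8K+1)e^{-\lambda}\le\beta$. On the intersection, the regret of stage $k$ against any arm is at most $R_k$ plus the number of probes in its call. Since $\lambda\le\omega\le N$, (5) gives
$$Reg(T)\le\sum_{k\le\bar k}N4^k\Big(3+8\sqrt{1+\bar k-k}\Big)+2\sum_k\Gamma_k+\lambda=O(N^{1/3}T^{2/3}).$$
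This completes the proof of Theorem 5.1. ∎

### 6.3 Technical Lemma

**Lemma 6.6.** *Let $X_t\in[0,b]$ be adapted, with conditional means $x_t\le1$, and let $M_s=\sum_{t\le s}(X_t-x_t)$.*

*(a) For $\varepsilon\in(0,1]$,*
$$\mathbb P\Big(\max_{s\le n}|M_s|\ge\varepsilon n\Big)\le2e^{-\varepsilon^2n/(4b)},\qquad\mathbb E(|M_n|-\varepsilon n)^+\le\frac{4b}\varepsilon e^{-\varepsilon^2n/(4b)}.$$

*(b) If $X_t\in\{0,1\}$, then with probability at least $1-e^{-x}$, we have $\sum_{t\le s}X_t\le2\sum_{t\le s}x_t+x$ for all $s$.*

*Proof.* Let $\theta=\varepsilon/(2b)$. We have $\theta X_t\le1$, and $X_t^2$ has conditional mean at most $b$. So both processes $\exp(\pm\theta M_s-\theta^2bs)$ are supermartingales. Part (a) follows from Ville's inequality and from $y^+\le e^{\theta y}/\theta$. For (b), apply Ville's inequality to the supermartingale $\exp\sum_{t\le s}(X_t-2x_t)$. ∎

## 7 Proofs of Theorems 5.2 and 5.3

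We start with a standard change of measure.

**Lemma 7.1.** *Let $\Delta\le1/4$. Consider two environments with independent rewards. They differ only in that certain rewards are Bernoulli$(\frac12-\Delta)$ in one and Bernoulli$(\frac12+\Delta)$ in the other. Let $A$ be an event determined by the learner's history up to a fixed round, on which at most $n$ of these rewards are observed. Then, for either order of the two environments, $\mathbb P'(A)\ge\mathbb P(A)^2e^{-22\Delta^2n}$.*

*Proof.* Let $Z$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ for the history, stopped after $\lfloor n\rfloor$ such observations. The $\chi^2$-divergence of one observation is $16\Delta^2/(1-4\Delta^2)\le22\Delta^2$. Hence $\mathbb E'Z^2\le e^{22\Delta^2n}$. Now apply Cauchy–Schwarz to $\mathbb P(A)=\mathbb E'[Z\mathbf 1_A]$. ∎

### 7.1 The Lower Bound

Fix a hidden pair $(U,o)$ that attains $m$. In the environment $\mathbb P_0$, arm $o$ always pays $1/2$, the arms of $U$ pay independent Bernoulli$(\frac12-\Delta)$ rewards, and all other arms pay $0$. For $i\in U$ and a time interval $J$, the environment $\mathbb P_{i,J}$ raises the mean of $i$ to $\frac12+\Delta$ during $J$. Write $\mathbb P_i$ when it is raised at all times. Both $\mathbb P_0$ and $\mathbb P_i$ are stochastic instances with gap $\Delta$.

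**Lemma 7.2.** *Suppose $\mathbb P_0(Reg(t)\le R)\ge1/2$, and let $J_1,\dots,J_H\subseteq[1,t]$ be disjoint intervals. Then for some $i\in U$ and $h\le H$,*
$$\mathbb P_{i,J_h}\big(\text{at most }R/\Delta\text{ of }I_1,\dots,I_t\text{ differ from }o\big)\ge\frac1{16}\exp\Big(-\frac{88\Delta^2R}{mH}\Big).$$

*Proof.* Let $A$ be the event that the first $t$ actions have regret at most $R$, measured with the gaps of $\mathbb P_0$. On $A$, at most $R/\Delta$ pulls differ from $o$, and at most $2R$ pulls lie outside $U\cup\{o\}$. Only the latter observe arms of $U$.

So on $A$, the number of observations of $i$ during $J_h$, averaged over all pairs $(i,h)$, is at most $2R/(mH)$. At least half of the pairs have at most $4R/(mH)$ observations. For some fixed pair, this bound and $A$ hold together with $\mathbb P_0$-probability at least $1/4$. Apply Lemma 7.1. ∎

*Proof of Theorem 5.2.* We bound $Q$ below by each of the three terms in turn.

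**The term $(mL/B)^{3/2}$.** First we show that $\mathbb P_0(Reg(t)\le2Bt^{2/3})\ge1/2$ for every $t$.

For a $B$-robust algorithm, conditioning on the rewards gives $\mathbb E\,Reg(t)\le Bt^{2/3}$ on every stochastic instance, and Markov's inequality applies. For a $(B,\beta)$-robust algorithm, $\sum_{s\le t}(\frac12-r_s(I_s))\le Bt^{2/3}$ with probability at least $1-\beta$. This sum differs from $Reg(t)$ by a martingale of variance at most $t/4$. By Chebyshev's inequality, the martingale exceeds $\sqrt t\le Bt^{2/3}$ in absolute value with probability at most $1/4$.

Assume $mL\ge C_1B^3$ for a large universal constant $C_1$. Otherwise this term is $O(mL)$, and the next step covers it. Put
$$t=\Big\lfloor\Big(\frac{mL}{352B\Delta^2}\Big)^{3/2}\Big\rfloor,\qquad R=2Bt^{2/3}.$$
Then $1\le t\le T$ and $R/\Delta\le t/2$. Apply Lemma 7.2 with the single interval $[1,t]$. Under some $\mathbb P_i$, arm $o$ is pulled at least $t/2$ times with probability at least $e^{-L/2}/16>\delta$. Each such pull costs $\Delta$. Therefore
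$$Q\ge\Delta t/2=\Omega\big((mL/B)^{3/2}/\Delta^2\big).$$

**The terms $mL$ and $m\ln T$.** From now on assume $Q\le m(\ln(1/\beta)\ln T+L)/\Delta^2$, since otherwise nothing remains to prove. The condition on $T$ then gives $Q\le\Delta^2\sqrt T$.

Apply Lemma 7.2 with $t=T$, $R=Q$ and the interval $[1,T]$. For some $i$,
$$\mathbb P_i\big(Reg(T)\ge\Delta T/2\big)\ge\tfrac1{16}e^{-88\Delta^2Q/m}.$$
Since $\Delta T/2>Q$, the left side is at most $\delta$. This gives $Q\ge mL/(176\Delta^2)$.

For a $B$-robust algorithm, the left side is also at most $2B/(\Delta T^{1/3})\le T^{-1/6}/16$. This gives $Q\ge m\ln T/(528\Delta^2)$.

**The term $m\ln(1/\beta)\ln T$.** Let the algorithm be $(B,\beta)$-robust. Put $t_h=4^{h-1}\lceil\sqrt T\rceil$ and $J_h=(t_h,4t_h]$. There are $H=\Omega(\ln T)$ such intervals in $[1,T]$. Take the pair $(i,h)$ given by Lemma 7.2 with $t=T$ and $R=Q$, and consider the horizon $4t_h$ under $\mathbb P_{i,J_h}$.

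The total reward of $i$ has mean $2t_h+2\Delta t_h$. By Hoeffding's inequality it is at least $2t_h+\Delta t_h$, except with probability $e^{-\Delta^2t_h/2}\le\beta$. On the event in Lemma 7.2, the learner collects at most $2t_h+Q/(2\Delta)\le2t_h+\Delta t_h/2$.

When both hold, the regret on the realized sequence is at least $\Delta t_h/2>B(4t_h)^{2/3}$. By robustness, applied conditionally on that sequence, this has probability at most $\beta$. Hence
$$\tfrac1{16}e^{-88\Delta^2Q/(mH)}\le2\beta,$$
and $Q=\Omega(m\ln(1/\beta)\ln T/\Delta^2)$. ∎

**The size of $m$.** Let $G$ be weakly observable and have no self-loops. We show that $m\ge d/(16+8\ln K)$, by random sampling in the spirit of Alon et al. (2015).

By linear programming duality there is $y\in[0,1]^V$ with $\sum_iy_i=d$ and $y(N^{\rm out}(j))\le1$ for all $j$. Select each arm $i$ independently with probability $y_i/2$. Let $U'$ consist of the selected arms that have no selected out-neighbor. Then $\mathbb E|U'|\ge d/4$.

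Let $s$ be the largest number of selected arms in an out-neighborhood, or $1$ if that number is zero. Then $\mathbb Ee^s\le e(K+1)$, so $\mathbb Es\le2+\ln K$. Some outcome therefore has $|U'|/s\ge d/(8+4\ln K)$. If $|U'|\ge2$, take $o\in U'$ and $U=U'\setminus\{o\}$. Otherwise $m\ge1$ already suffices.

### 7.2 The Classification

In this subsection constants may depend on $G$ and, in stochastic bounds, on the instance. They never depend on $\delta$ or $T$.

**Lower bounds.** Suppose $(j,i)\notin E$. Define two instances $\mathbb P$ and $\mathbb P'$ as follows, with all unmentioned arms paying $0$.

- If $i\ne j$, arm $j$ pays $1/2$. Arm $i$ is Bernoulli with mean $1/4$ under $\mathbb P$ and $3/4$ under $\mathbb P'$.
- If $i=j$, some other arm pays $1/2$. Arm $j$ is Bernoulli with mean $3/4$ under $\mathbb P$ and $1/4$ under $\mathbb P'$.

In both cases $j$ is best by $1/4$ under $\mathbb P$ and loses $1/4$ per round under $\mathbb P'$. Pulling $j$ does not reveal the reward that was changed.

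By Markov's inequality, with $\mathbb P$-probability at least $1/2$, at most $8Bt^\sigma$ of the first $t$ pulls differ from $j$. By Lemma 7.1, this event has $\mathbb P'$-probability at least $\frac14e^{-11Bt^\sigma}$. Take $t=\lfloor(L/(22B))^{1/\sigma}\rfloor$ and let $\delta$ be small. Then under $\mathbb P'$ we have $Reg(t)=\Omega(L^{1/\sigma})$ with probability above $\delta$. Since $\ln t=O(\ln L)$, the confidence exponent is at least $1/\sigma$.

If $E=V\times V$, use the first pair of instances with any $i\neq j$ and $t=\lfloor L/3\rfloor$. Consider the event that $j$ is pulled at least $t/2$ times. If its $\mathbb P$-probability is below $1/2$, then $Reg(t)\ge t/8$ with $\mathbb P$-probability above $1/2$. Otherwise Lemma 7.1 gives $Reg(t)\ge t/8$ with $\mathbb P'$-probability at least $e^{-L/2}/4$, which exceeds $\delta$ for small $\delta$. So the exponent is at least $1$.

**Weakly observable graphs.** Theorem 5.1 with $\beta=1/2$ and $B=C_0(d\lambda)^{1/3}$ attains the exponent $3/2$.

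**Strongly observable graphs.** For every such graph and every $n$, some algorithm has expected adversarial regret $O(\sqrt n)$ over $n$ rounds (Dann et al., 2023, Section 5.1). Padding the sequence with zero rewards extends this bound to every shorter horizon.

Run Algorithm 1 with $\beta=1/2$, $\omega=\lambda$ and the modified schedule
$$n_k=N16^k,\qquad\gamma_k=4^{-k},\qquad\Lambda_k=\lambda+L+2k.$$
In each block, take the default arms from a fresh copy of the cited algorithm, advanced only in non-probe rounds. Conditioning on which rounds are probes gives $\mathbb ER_k=O(\sqrt{n_k})+\gamma_kn_k=O(4^k)$.

Equations (1)–(4), Lemmas 6.2 and 6.4, and the first bound of Lemma 6.3 remain valid. They use only that $\gamma_kn_k=N4^k$, $n_k\ge N8^k$ and $\Lambda_k\ge\lambda+L+2\ln k$. The last term in Lemma 6.3 is now at most $e^{-2k}N8^k\le N4^k$. Summing over stages as in (5) gives expected adversarial regret $O(\sqrt T)$.

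In the stochastic setting, the definition of $k^*$ gives $4^{k^*}=O(L+k^*)$, and hence $4^{k^*}=O(L)$. As in Section 6.1, with probability $1-\delta$ no stage is bad and the monitor makes $O(\ln T+L)$ probes. The blocks then last $O(16^{k^*})=O(L^2)$ rounds in total. So $Reg(T)=O(\ln T+L^2)$.

**The complete graph.** Exponential weights with learning rate $\sqrt{8\ln K/t}$ has expected regret $O(\sqrt T)$ at every horizon (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). For the stochastic bound we follow Mourtada and Gaïffas (2019).

By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ the best arm leads by at least $\Delta t/2$ at all times $t\ge t_0$, where $t_0=O(L)$. After $t_0$, a suboptimal pull then has conditional probability $e^{-\Omega(\sqrt t)}$ up to a constant factor, which is summable. Lemma 6.6(b) gives $Reg(T)=O(L)$ with probability $1-\delta$. ∎

## 8 Conclusion

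We determined the optimal high-probability stochastic regret of adversarially robust learners on weakly observable graphs. Keeping the minimax order $T^{2/3}$ costs an additive $\log^{3/2}(1/\delta)/\Delta^2$. Requiring the adversarial bound with probability $1-\beta$ multiplies the $\log T$ term by $\log(1/\beta)$.

Two questions remain. For strongly observable graphs we found the exponent of $\log(1/\delta)$, but not the sharp joint dependence on the gaps. Also, Lemma 6.5 uses that the rewards are fixed in advance, so the trade-off against adaptive adversaries is still open.
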